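# Consistency and Significance for Overdetermined Interval Systems with Conservative Radii and Arbitrary I.I.D. Row Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overdetermined interval systems of linear algebraic equations (ISLAE) are considered as models of data with errors in all variables. The radii are the same in every row and may be overestimated. The error rows are independent, identically distributed and independent of the true rows. Their law is otherwise arbitrary, so they may be biased and their coordinates may be dependent. The joined set of solutions then need not contract, and least squares may give wrong signs. Under a verifiable smallness condition on the radii, the $m$ given equations are combined, in polynomially many operations, into a new ISLAE. For large $m$, with prescribed probability, its solution set contains the true coefficients, has diameter $O(m^{-1/2})$, and lies in one orthant if no coefficient vanishes. The limits of recovery are also determined. Let the true rows be i.i.d., with norm at most $M$ and variance at least $\sigma^2$ in every direction, and let $\rho$ be the norm of a row of the radius matrix. For $\rho\le\sigma/24$ and $M\ge2\sigma\sqrt n$, with $n$ unknowns, the minimax error decays with an exponent equal to $\min\{1,\sigma^2/(\rho M)\}$ up to absolute factors. The $\ell_\infty$ pseudo-solution is consistent whenever $\rho<\sigma$. At $\rho=\sigma$ even the signs can be unidentifiable.

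**Keywords:** Interval systems of linear algebraic equations · Errors in variables · Consistency · Significance · Minimax rate · Zeros of Laplace transforms.

## 1 Introduction

A linear model with $n$ coefficients, observed in $m>n$ experiments with bounded errors, leads to an ISLAE with middle matrix $A_c$, middle vector $b_c$ and radii $A_r,b_r$. By the Oettli–Prager theorem [2], its joined set of solutions is

$$\mathbf X=\{x:\ |A_cx-b_c|\le A_r|x|+b_r\}.$$

Erokhin, Kakaev, Kadochnikov and Sotnikov [1] report two properties of this set in practice. It is a convex polytope in one orthant, which is an analogue of *significance*. It also contracts to the true vector as $m$ grows, which is an analogue of *consistency*. They prove the first property under conditions that include $\sigma_{\min}(A_c)>\sigma_{\max}(A_r)$, and they prove convergence when the radii tend to zero. They close by proposing the study of $\ell_1$ and $\ell_\infty$ pseudo-solutions.

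We ask when the two properties can be obtained by repeating experiments at a *fixed* accuracy. Let $a_i^\top$ be the rows of $A_c$, let $b_c=(b_i)$, and suppose that

$$a_i=z_i+\xi_i,\qquad b_i=z_i^\top x_0+\eta_i,\qquad |\xi_i|\le r,\quad|\eta_i|\le r_0. \tag{1}$$

The true rows $z_i$ and the vector $x_0$ are unknown. Every row of $A_r$ equals $r^\top\ne0$, and every entry of $b_r$ equals $r_0>0$. Put

$$\rho=\|r\|,\qquad s(x)=r^\top|x|+r_0 .$$

**Standing assumption.** The vectors $(\xi_i,\eta_i)$ are i.i.d. and independent of $(z_i)$. Their law is any law on the box in (1).

The set $\mathbf X$ itself does not answer the question. Suppose that $\|z_i\|\le M$ and that the errors lie in the box scaled by some $\lambda<1$. Then, for every $m$, the set $\mathbf X$ contains the ball of radius $(1-\lambda)s(x_0)/(M+2\rho)$ about $x_0$. Any overestimation of the radii by a common factor therefore destroys consistency.

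Conservative radii nevertheless carry enough information. For i.i.d. true rows with $\|z_i\|\le M$ and $\operatorname{Cov}z_i\succeq\sigma^2I$, where $M\ge2\sigma\sqrt n$, we prove the following.

| Radii | Attainable accuracy |
|---|---|
| $\rho\le\sigma^2/(24M)$ | minimax error of order $m^{-1/2}$ |
| $\rho\le\sigma/24$ | minimax exponent $\min\{1,\sigma^2/(\rho M)\}$, up to absolute factors |
| $\rho<\sigma$ | the $\ell_\infty$ pseudo-solution is consistent |
| $\rho=\sigma$ | $x_0$ and $-x_0$ can be indistinguishable |

These statements are Theorems 4 and 5. The main result, Theorem 3, makes the first line constructive. It checks the smallness condition on the observed matrix, allows deterministic true rows, and produces a new ISLAE with both properties sought in [1].

Earlier consistency results use more information about the errors or the design. Convergence of membership sets rests on tight bounds [3]. The estimator of Hladík, Černý and Antoch [4] requires a common radius that the errors approach simultaneously. The bounds of [5] for the $\ell_\infty$ estimator concern exact regressors. Grouping estimators are consistent under bounded errors when the design has gaps [6].

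In the statistical literature, the identification theorems of Reiersøl [7] and Ben-Moshe [8] assume mutually independent or jointly normal errors. So do the root-$m$ estimators of [8, 9]. Other methods use symmetric errors [10] or independent blocks of errors [11]. Here only the interval bound is used. To our knowledge, the rates and the threshold above are new.

Several ideas are borrowed. Separating the factors of a convolution through complex zeros goes back at least to Lane and Bates [12]. Minimum distance estimation is due to Wolfowitz [13]. The slowing of rates by coalescing zeros parallels the effect of coalescing components in finite mixtures [14].

## 2 Spade-work

Vector norms are Euclidean, and zeros are counted with multiplicity. Two classical theorems are needed.

**Theorem 1** ([15, Ch. I, Theorem 11]). *Let $F$ be holomorphic for $|\zeta|\le2eR$, with $F(0)=1$, and let $0<\chi\le3e/2$. Then, for $|\zeta|\le R$ outside a family of discs whose radii sum to at most $4\chi R$,*

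$$\ln|F(\zeta)|\ge-\Big(2+\ln\frac{3e}{2\chi}\Big)\ln\max_{|\zeta|=2eR}|F(\zeta)|.$$

**Theorem 2** ([16, Appendix A]). *Let two monic polynomials of degree $k$ have all their roots in $|\zeta|\le R$, and let their coefficients differ by at most $\Delta$. Then their roots can be paired at distances at most $C(k,R)\Delta^{1/k}$.*

**Lemma 1.** *Let $Y$ be a real random variable with $|Y|\le R$. Let $L(\zeta)=\mathbb Ee^{\zeta Y}$, and let $N(t)$ be the number of zeros of $L$ in $|\zeta|\le t$. Then:*

1. *$N(t)\le eRt$ and $\operatorname{Var}Y\le2\int_0^\infty N(t)t^{-3}dt$.*
2. *If $\operatorname{Var}Y>0$, then $L$ has a zero with $|\zeta|<6R/\operatorname{Var}Y$.*
3. *$|L(\zeta)|\ge\frac12\mathbb E|e^{\zeta Y}|>0$ for $|\zeta|\le1/R$.*
4. *For every $T>0$ there is $\tau\in[T,2T]$ such that $|L|\ge e^{-70RT}$ on $|\zeta|=\tau$.*

*Proof.* We have $L(0)=1$ and $|L(\zeta)|\le e^{R|\zeta|}$. Jensen's formula on the circle of radius $et$ gives $N(t)\le eRt$. Hadamard's factorization $L(\zeta)=e^{c\zeta}\prod_k(1-\zeta/\zeta_k)e^{\zeta/\zeta_k}$ gives

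$$\operatorname{Var}Y=(\ln L)''(0)=-\sum_k\zeta_k^{-2}\le\sum_k|\zeta_k|^{-2}=2\int_0^\infty N(t)t^{-3}dt .$$

If there is no zero in $|\zeta|<T$, the right side is at most $2eR/T$. Since $2e<6$, item 2 follows.

For $|\zeta|\le1/R$ we have $\operatorname{Re}e^{\zeta Y}\ge|e^{\zeta Y}|\cos1$, which gives item 3.

For item 4, apply Theorem 1 with radius $2T$ and $\chi=1/20$. The excluded discs have total diameter at most $0.8T$, so some circle with $\tau\in[T,2T]$ avoids them. Finally, $4e(2+\ln(30e))<70$. ∎

For $0<\delta<1$ put

$$\varepsilon=4\sqrt{\ln(2/\delta)/m}.$$

**Lemma 2.** *Let $(y_i,\vartheta_i)$, $i\le m$, be independent, where $y_i$ is a real vector with $\|y_i\|\le R$ and $\vartheta_i\in[-1,1]$. With probability at least $1-\delta/2$, simultaneously for all complex vectors $v$,*

$$\Big|\frac1m\sum_i\big(\vartheta_ie^{v^\top y_i}-\mathbb E\,\vartheta_ie^{v^\top y_i}\big)\Big|\le\varepsilon e^{2R\|v\|}.$$

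*Proof.* Let $\Psi(y)=((y/2R)^{\otimes k})_{k\ge0}$, an element of the Hilbert sum of the tensor powers. Then $\|\Psi(y_i)\|^2\le4/3$. Put

$$V=(V_k)_{k\ge0}=\frac1m\sum_i\big(\vartheta_i\Psi(y_i)-\mathbb E\,\vartheta_i\Psi(y_i)\big).$$

Independence gives $\mathbb E\|V\|\le\sqrt{4/(3m)}$. By the bounded differences inequality [17], with probability at least $1-\delta/2$,

$$\|V\|\le\sqrt{4/(3m)}\,\big(1+\sqrt{2\ln(2/\delta)}\big)\le\varepsilon .$$

The average in the lemma equals $\sum_k(2R)^k\langle V_k,v^{\otimes k}\rangle/k!$, with the bilinear pairing. Its modulus is at most $\|V\|e^{2R\|v\|}$. ∎

## 3 Main result

Let $\bar a$ be the mean of the $a_i$. The following quantities are computed from the data:

$$M_c=\max_i\|a_i\|,\qquad \sigma_c^2=\lambda_{\min}\Big(\frac1m\sum_i(a_i-\bar a)(a_i-\bar a)^\top\Big),$$

$$\kappa=M_c^2/\sigma_c^2,\qquad T=6M_c/\sigma_c^2 .$$

Taking a trace shows that $\kappa\ge n$.

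For a unit vector $u\in\mathbb R^n$ and a number $\tau>0$, put

$$L(\zeta)=\frac1m\sum_ie^{\zeta u^\top a_i},\qquad \zeta_k=\tau e^{2\pi\mathrm ik/m}\quad(k=1,\dots,m).$$

If no $L(\zeta_k)$ vanishes, define

$$w_i=\frac1{m^2}\sum_k\frac{\zeta_ke^{\zeta_ku^\top a_i}}{L(\zeta_k)},\qquad p=\sum_iw_ia_i,\qquad q=\sum_iw_ib_i,\qquad \gamma=\frac{4\tau e^{3M_c\tau}}{\min_k|L(\zeta_k)|}. \tag{2}$$

The weights are real, because the nodes are symmetric under conjugation. They discretize a contour integral. The circle will enclose zeros of $L$ but no zero of the Laplace transform of the errors. The argument principle then keeps $p$ away from zero, while Cauchy's theorem removes the bias from the equation $p^\top x=q$.

**Construction.** Start with an empty matrix $P$ and empty vectors $\mathbf q,\boldsymbol\gamma$. While $\lambda_{\min}(P^\top P)<1$, do the following.

1. Take a unit eigenvector $u$ of $P^\top P$ for its least eigenvalue.
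2. Among the radii $\tau=(1+j/m)T$, $0\le j\le m$, for which (2) is defined and $u^\top p\ge1/2$, choose one with the least $\gamma$.
3. Append $p^\top,q,\gamma$ to $P,\mathbf q,\boldsymbol\gamma$.

The construction fails if no radius qualifies or if $m$ passes do not suffice. It takes $O(m^4)$ arithmetic operations and evaluations of elementary functions, and $O(m)$ symmetric eigenvalue problems of order $n$.

The output is the ISLAE with middle data $P,\mathbf q$ and radii $\varepsilon\boldsymbol\gamma r^\top,\ \varepsilon\boldsymbol\gamma r_0$. Its joined set of solutions is

$$\mathbf Y=\{x:\ |Px-\mathbf q|\le\varepsilon s(x)\boldsymbol\gamma\}.$$

Put $\hat x=P^+\mathbf q$ and $\theta=\varepsilon\|\boldsymbol\gamma\|$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For any fixed $z_1,\dots,z_m$, any $x_0$ and any error law in (1), there is an event of probability at least $1-\delta$ on which the conditions*

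$$0<24\rho M_c\le\sigma_c^2, \tag{3}$$

$$m\ge e^{C\kappa}\ln(2/\delta) \tag{4}$$

*imply these statements.*

1. *The construction succeeds in at most $Cn\kappa$ passes, and*
$$\theta\le\frac{e^{C\kappa}}{M_c}\sqrt{\frac{\ln(2/\delta)}m}.$$
2. *$x_0\in\mathbf Y$. In particular, any strict sign that a coordinate keeps on $\mathbf Y$ is its true sign.*
3. *$\|\hat x-x_0\|\le\theta s(x_0)$, and $\|x-x_0\|\le4\theta s(x_0)$ for all $x\in\mathbf Y$.*
4. *If $\min_j|x_{0j}|>4\theta s(x_0)$, then $\mathbf Y$ is a bounded convex polytope strictly inside the orthant of $\hat x$, which is also the orthant of $x_0$.*

*Proof.* The letters $C_1,C_2,\dots$ denote absolute constants that do not depend on $C$. The constant $C$ is chosen last. Note that $M_cT=6\kappa$. By (3), we also have $\rho\le M_c/24$ and $2T\le1/(2\rho)$.

**1.** Fix a unit vector $u$, and apply Lemma 1 to the empirical law of the numbers $u^\top a_i$. The function $L$ has a zero in $|\zeta|<T$. Moreover, $|L|\ge e^{-420\kappa}$ on some circle with radius in $[T,2T]$.

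On $|\zeta|\le2T$ we have $|L^{(j)}|\le M_c^je^{12\kappa}$. Move that circle to a grid radius $\tau$ at distance at most $T/m$. By (4), $|L|\ge\frac12e^{-420\kappa}$ on $|\zeta|=\tau$.

On this circle the angular derivative of $\zeta L'/L$ has modulus at most $e^{C_1\kappa}$. The mean of $\zeta L'/L$ over the circle is the number of zeros inside, which is at least one. Therefore

$$u^\top p=\frac1m\sum_k\frac{\zeta_kL'(\zeta_k)}{L(\zeta_k)}\ge1-\frac{2\pi e^{C_1\kappa}}m\ge\frac12 .$$

This radius qualifies and has $\gamma\le e^{C_2\kappa}/M_c$. The radius actually chosen satisfies the same bound. Since $\sum_i|w_i|\le\gamma$, it also has $\|p\|\le e^{C_2\kappa}$.

Let $H=P^\top P$ before a pass, and let $\lambda<1$ be its least eigenvalue. The pass multiplies $\det(I+H)$ by

$$1+p^\top(I+H)^{-1}p\ge1+\frac{(u^\top p)^2}{1+\lambda}\ge\frac98 .$$

After $l$ passes, the arithmetic–geometric mean inequality gives

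$$(9/8)^{l/n}\le1+(l/n)e^{2C_2\kappa}.$$

Hence $l\le C_3n\kappa\le C_3\kappa^2<m$. It follows that $\|\boldsymbol\gamma\|\le e^{C_4\kappa}/M_c$, which proves item 1.

**2.** Write $s=s(x_0)$ and $\nu_i=b_i-a_i^\top x_0=\eta_i-\xi_i^\top x_0$. Then $|\nu_i|\le s$.

Apply Lemma 2 with $y_i=a_i$ and the nonrandom bound $R=\max_i\|z_i\|+\rho$. Do this once with $\vartheta_i=1$ and once with $\vartheta_i=\nu_i/s$. The event in the theorem is the intersection of the two events obtained. Under (3) we have $2R\le2M_c+4\rho\le3M_c$.

For a unit vector $u$, put

$$U(\zeta)=\frac1m\sum_i\nu_ie^{\zeta u^\top a_i},\qquad g(\zeta)=\frac{\mathbb E\,\nu_1e^{\zeta u^\top\xi_1}}{\mathbb E\,e^{\zeta u^\top\xi_1}} .$$

By Lemma 1(3), $g$ is holomorphic and satisfies $|g|\le2s$ on $|\zeta|\le1/\rho$. The errors are identically distributed, so $\mathbb EU=g\,\mathbb EL$ for every fixed $u$. On our event, therefore,

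$$|U(\zeta)-g(\zeta)L(\zeta)|\le3s\varepsilon e^{3M_c|\zeta|}\qquad(|\zeta|\le1/\rho). \tag{5}$$

This holds for all $u$ at once, and hence for the directions chosen from the data.

The Taylor coefficients of $g$ satisfy $|g_j|\le2s\rho^j$. Since $\rho\tau\le1/2$ and $m\ge2$,

$$\Big|\frac1m\sum_k\zeta_kg(\zeta_k)\Big|=\Big|\sum_{l\ge1}g_{lm-1}\tau^{lm}\Big|\le8\cdot2^{-m}s\tau\le\varepsilon s\tau. \tag{6}$$

By (2), $q-p^\top x_0=\frac1m\sum_k\zeta_kU(\zeta_k)/L(\zeta_k)$. Using (5), (6) and $|L(\zeta_k)|\le e^{M_c\tau}$, we obtain

$$|q-p^\top x_0|\le\varepsilon s\tau\Big(1+\frac{3e^{3M_c\tau}}{\min_k|L(\zeta_k)|}\Big)\le\varepsilon s\gamma .$$

Thus $x_0\in\mathbf Y$.

**3.** At termination $\sigma_{\min}(P)\ge1$, so $\|\hat x-x_0\|\le\|\mathbf q-Px_0\|\le\theta s$. For $x\in\mathbf Y$,

$$\|x-x_0\|\le\|P(x-x_0)\|\le\theta\big(s(x)+s\big)\le2\theta s+\theta\rho\|x-x_0\|.$$

For $C$ large enough, (4) gives $\theta\rho\le\varepsilon e^{C_4\kappa}\le1/2$. Item 3 follows.

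**4.** By item 3, both $\hat x$ and $\mathbf Y$ lie in the open orthant of $x_0$, and $\mathbf Y$ is bounded. With $S=\operatorname{diag}(\operatorname{sign}\hat x)$, the set $\mathbf Y$ is given by the linear inequalities

$$Sx\ge0,\qquad\pm(Px-\mathbf q)\le\varepsilon(r^\top Sx+r_0)\boldsymbol\gamma .\qquad∎$$

The weights (2) sum to zero, so an unknown intercept in the $b_i$ changes nothing. Random true rows are covered by conditioning on them. If they are i.i.d. with $\|z_i\|\le M$, $\operatorname{Cov}z_i\succeq\sigma^2I$ and $25\rho M\le\sigma^2$, then

$$24\rho M_c\le\tfrac{624}{625}\sigma^2,\qquad \lim_m\sigma_c^2\ge\sigma^2 .$$

Almost surely, (3) and (4) then hold for all large $m$, and $\kappa$ stays bounded.

## 4 Estimation of the best possible error and convergence of the $\ell_\infty$ pseudo-solution

Fix $r$, $r_0$ and positive numbers $\sigma,M,B$. Let $\mathcal P$ be the class of models (1) in which $\|x_0\|\le B$ and the $z_i$ are i.i.d., with $\|z_i\|\le M$ and $\operatorname{Cov}z_i\succeq\sigma^2I$. Put

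$$\mathcal R_m=\inf_{\tilde x}\sup_{\mathcal P}\mathbb E\|\tilde x-x_0\|,\qquad K=\max\Big\{1,\frac{\rho M}{\sigma^2}\Big\},$$

where the infimum is over all estimators. In this section, constants $c_*,C_*>0$ and those implicit in $O(\cdot)$ depend only on the parameters of $\mathcal P$.

**Theorem 4.** *Let $M\ge2\sigma\sqrt n$. Then:*

1. *If $24\rho M\le\sigma^2$, then $\mathcal R_m\le C_*m^{-1/2}$.*
2. *If $24\rho\le\sigma$, then $\mathcal R_m\le C_*m^{-1/(1000K)}$.*
3. *In all cases, $\mathcal R_m\ge c_*m^{-\min\{1/2,\ 3/(2K)\}}$.*

Thus the rate in Theorem 3 is optimal, and no method attains it uniformly when $\rho M>3\sigma^2$. In this sense condition (3) is sharp up to an absolute factor.

The upper bounds rest on a stability lemma. In $\mathcal P$, the norm of an observed row $(a,b)$ is at most $R=M+\rho+BM+r_0$. For two laws of such a row, put

$$\operatorname{dist}(\mathbb P_1,\mathbb P_2)=\sup_{v\in\mathbb C^{n+1}}e^{-2R\|v\|}\,\big|\mathbb E_1e^{v^\top(a,b)}-\mathbb E_2e^{v^\top(a,b)}\big|.$$

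**Lemma 3.** *Let two models in $\mathcal P$ have coefficient vectors $x_1,x_2$ and laws at distance $\Delta$. If $24\rho\le\sigma$, then $\|x_1-x_2\|=O(\Delta^{1/(484K)})$. If $24\rho M\le\sigma^2$, then $\|x_1-x_2\|=O(\Delta)$.*

*Proof.* Write $x_1-x_2=tu$ with $\|u\|=1$ and $0<t\le2B$. We may assume that $\Delta$ is below a small constant. For $j=1,2$ define

$$F_j(\zeta,y)=\mathbb E_je^{\zeta u^\top a+y(b-x_2^\top a)},$$

$$Z_j(\zeta)=\mathbb E_je^{\zeta u^\top z},\qquad G_j(\zeta,y)=\mathbb E_je^{\zeta u^\top\xi+y(\eta-x_2^\top\xi)}.$$

Independence gives

$$F_1(\zeta,y)=Z_1(\zeta+ty)\,G_1(\zeta,y),\qquad F_2(\zeta,y)=Z_2(\zeta)\,G_2(\zeta,y). \tag{7}$$

*Step 1: a disc with many zeros of $Z_1$.* Put $T_0=11M/\sigma^2$, and let $N(\cdot)$ count the zeros of $Z_1$. We claim that $N(T_1)>11\rho T_1$ for some $T_1\in(0,T_0]$. Suppose not. Since $N$ is integer-valued, it then vanishes below $\min\{T_0,1/(11\rho)\}$. Lemma 1(1) gives the contradiction

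$$\sigma^2\le2\int_{1/(11\rho)}^\infty\frac{11\rho}{\tau^2}\,d\tau+2\int_{T_0}^\infty\frac{eM}{\tau^2}\,d\tau=242\rho^2+\frac{2e}{11}\sigma^2<\sigma^2 .$$

If $24\rho M\le\sigma^2$, take instead $T_1=6M/\sigma^2$. Then $N(T_1)\ge1$ by Lemma 1(2).

By Lemma 1(4), there is $\tau\in[T_1,2T_1]$ such that $|F_1(\zeta,0)|\ge c_1:=e^{-70(M+\rho)T_0}$ on $|\zeta|=\tau$.

For $|\zeta|\le2T_0+1$ and $0\le y\le1$, the $F_j$ and their first derivatives are $O(1)$, and $F_1-F_2=O(\Delta)$. Hence there is a constant $y_0\in(0,1]$ such that

$$|F_j(\zeta,y)|\ge c_1/2\qquad(|\zeta|=\tau,\ \ 0\le y\le y_0,\ \ j=1,2).$$

In particular, no zero of any factor in (7) crosses the circle as $y$ runs over $[0,y_0]$.

Let $\alpha_j$ and $\beta_{j,y}$ be the counting measures of the zeros of $Z_j$ and $G_j(\cdot,y)$ inside the circle. Let $N_1$ be the mass of $\alpha_1$. Let $d$ be the mass of $\beta_{1,y}+\beta_{2,y}$, which does not depend on $y$. Lemma 1(1), applied at $y=0$, gives $N_1=O(1)$ and

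$$d\le4e\rho T_1<11\rho T_1\le121K .$$

With the second choice of $T_1$, Lemma 1(3) gives $d=0$. With either choice, $N_1\ge d+1$.

*Step 2: a relation between the zeros.* Write $\mu\approx\mu'$ if $\int\zeta^kd(\mu-\mu')=O(\Delta)$ for $0\le k\le4d+1$. Let $S_h$ translate a measure by $-h$. Bounded translations preserve the relation $\approx$.

By Cauchy's estimate, $\partial_\zeta F_1/F_1-\partial_\zeta F_2/F_2=O(\Delta)$ on the circle. Integration against $\zeta^k$ gives

$$S_{ty}\alpha_1+\beta_{1,y}\approx\alpha_2+\beta_{2,y}.$$

Subtract the same relation at $y=0$. For $h=ty\in[0,ty_0]$ we get

$$(S_h-1)\alpha_1\approx D_h:=(\beta_{2,y}+\beta_{1,0})-(\beta_{1,y}+\beta_{2,0}). \tag{8}$$

The measure $D_h$ is a difference of two sums of $d$ unit masses, and

$$\int\zeta\,dD_h=-N_1h+O(\Delta). \tag{9}$$

If $d=0$, then (9) with $h=ty_0$ gives $t=O(\Delta)$. This proves the second assertion, and also the first when $d=0$. From now on let $d\ge1$.

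Translations commute. Hence (8) implies

$$(S_g-1)D_h\approx(S_h-1)D_g\qquad(g,h\in[0,ty_0]).$$

After the negative masses are moved across, this compares the power sums of two bounded multisets of $4d$ points. By Newton's identities and Theorem 2, the two multisets can be paired within distance $O(\Delta^{1/(4d)})$. Every $1$-Lipschitz function $\psi:\mathbb C\to\mathbb R$ therefore satisfies

$$\int\psi\,d\big((S_g-1)D_h\big)\le\int\psi\,d\big((S_h-1)D_g\big)+O(\Delta^{1/(4d)})\le2dh+O(\Delta^{1/(4d)}). \tag{10}$$

*Step 3: a test function.* Put $\ell=ty_0/(10d^2)$ and $h=\ell/(2N_1)$. The support $W$ of $D_h$ has at most $2d$ points. The real numbers within distance $\ell$ of $W-W$ form a set of measure at most $8d^2\ell<ty_0$. We can thus choose $g\in[0,ty_0]$ so that $W$ and $W-g$ are at distance at least $\ell$.

The function $\Phi(x)=D_h\{\operatorname{Re}\zeta>x\}$ is integer-valued and has compact support. By (9), $\int|\Phi|\ge N_1h-O(\Delta)$. If the set $\{\Phi\ne0\}$ has measure at most $N_1h$, call it $E$. Otherwise let $E$ be a subset of it of measure $N_1h$. In both cases,

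$$\int_E|\Phi|\ge N_1h-O(\Delta).$$

Define

$$\psi_0(\zeta)=\int_{-\infty}^{\operatorname{Re}\zeta}\mathbf 1_E(x)\operatorname{sign}\Phi(x)\,dx .$$

This function is $1$-Lipschitz. It satisfies $|\psi_0|\le\ell/2$ and $\int\psi_0\,dD_h=\int_E|\Phi|$.

For $\zeta\in W$, put $\psi(\zeta-g)=\psi_0(\zeta)$ and $\psi(\zeta)=-\psi_0(\zeta)$. By the choice of $g$, the function $\psi$ is $1$-Lipschitz on $W\cup(W-g)$. Extend it to $\mathbb C$ with the same Lipschitz constant. Now (10) gives

$$2N_1h-O(\Delta)\le2dh+O(\Delta^{1/(4d)}).$$

Since $N_1\ge d+1$, we conclude that $t=O(h)=O(\Delta^{1/(4d)})$. It remains to note that $4d\le484K$. ∎

*Proof of Theorem 4.*

**1, 2.** Let $\hat{\mathbb P}$ be the empirical law of the rows and $\mathbb P$ their true law. Integrating the tail bound of Lemma 2 gives $\mathbb E\operatorname{dist}(\hat{\mathbb P},\mathbb P)=O(m^{-1/2})$.

The proof of Lemma 2 bounds this distance by a norm in a separable Hilbert space. So the laws in $\mathcal P$ have a countable dense subfamily. Choose its first member whose distance from $\hat{\mathbb P}$ is within $m^{-1/2}$ of the infimum, and let $\tilde x$ be its coefficient vector. That member is at distance at most $2\operatorname{dist}(\hat{\mathbb P},\mathbb P)+m^{-1/2}$ from $\mathbb P$. Lemma 3 and Jensen's inequality give both bounds.

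**3.** Put

$$N=\lfloor M^2/(4\sigma^2)\rfloor,\qquad h=\sigma/\sqrt N,\qquad d=\lfloor\rho/h\rfloor,\qquad u=r/\rho .$$

Then $h\le3\sigma^2/M$, so $d+1\ge\max\{1,K/3\}$.

Let $J\sim\operatorname{Bin}(N,\frac12)$ and $J'\sim\operatorname{Bin}(d,\frac12)$. Let $z^\perp$ be uniform on $\{\pm\sigma\}^{n-1}$ in an orthonormal basis of $u^\perp$. Take these three independent, and set

$$z=h(2J-N)u+z^\perp,\qquad\xi=h(2J'-d)u .$$

Then $\operatorname{Cov}z=\sigma^2I$, $\|z\|\le M$ and $|\xi|\le r$. Observing $a=z+\xi$ amounts to observing $J+J'$ and $z^\perp$.

Let $\varphi$ be the density proportional to $(r_0^2-b^2)_+^{2d+2}$, and let $\omega(b)=(r_0-|b|)_+$. On $(-r_0,r_0)$,

$$\varphi\ge c_*\omega^{2d+2},\qquad\varphi^{(k)}=O(\omega^{2d+2-k})\quad(0\le k\le2d+2). \tag{11}$$

In the first model, $x_0=0$, and $\eta$ has density $\varphi$ and is independent of everything else. In the second model, $x_0=tu$ for a small $t>0$. We shall choose the law of $\eta$ given $J'$ so as to hide this slope up to order $t^d$.

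Expand

$$(\cosh\lambda+v\sinh\lambda)^{-N}=\sum_{k\ge0}\pi_k(v)\lambda^k .$$

Here $\pi_0=1$, and $\pi_k$ is a polynomial of degree at most $k$. Hence

$$Q(y,\lambda)=(1+y)^d\sum_{k\le d}\pi_k\Big(\frac{1-y}{1+y}\Big)\lambda^k$$

is a polynomial of degree at most $d$ in each variable. Write it as $\sum_{i=0}^d\binom diy^iQ_i(\lambda)$, so that $Q_i(0)=1$. Since $e^\lambda+ye^{-\lambda}=(1+y)\cosh\lambda+(1-y)\sinh\lambda$, we have

$$(e^\lambda+ye^{-\lambda})^NQ(y,\lambda)=(1+y)^{N+d}+O(\lambda^{d+1}). \tag{12}$$

Put $\varphi_i=Q_i(th\,\partial_b)\varphi$. This function has integral one. By (11), there is a constant $C'$ such that $|\varphi_i-\varphi|\le\varphi/2$ where $\omega\ge C't$. The integral of $|\varphi_i|$ over the remaining set is $O(t^{2d+3})$.

Given $J'=i$, let $\eta$ have density proportional to $\varphi_i\mathbf 1_{\{\omega\ge C't\}}$, independently of $z$. The normalizing factor is $1+O(t^{2d+3})$. For small $t$ this defines a model in $\mathcal P$.

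In both models $z^\perp$ has the same law and is independent of $(J+J',b)$. It therefore suffices to compare the densities of that pair. In the first model the density is

$$f_0(l,b)=2^{-N-d}\binom{N+d}l\varphi(b).$$

On the set $\Omega=\{b:\omega(b)\ge2(C'+M)t\}$, the density $f_t$ of the second model is, apart from the normalizing factors,

$$2^{-N-d}\sum_{i+j=l}\binom Nj\binom di\,\varphi_i\big(b-th(2j-N)\big).$$

Take the coefficient of $y^l$ in (12), with $\lambda=th\,\partial_b$. It shows that the Taylor polynomial of degree $d$ in $t$ of this expression is $f_0(l,b)$.

The shifts are at most $\omega(b)/2$, and $t=O(\omega(b))$. By (11), the derivative of order $d+1$ in $t$ is therefore $O(\omega(b)^{d+1})$ on $[0,t]$. The normalizing factors contribute $O(t^{2d+3}\omega^{2d+2})$. Thus

$$f_t-f_0=O(t^{d+1}\omega^{d+1})\quad\text{on }\Omega .$$

The complement of $\Omega$ has probability $O(t^{2d+3})$ in both models. The squared Hellinger distance between the two laws is consequently at most

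$$\sum_l\int_\Omega\frac{(f_t-f_0)^2}{f_0}\,db+O(t^{2d+3})=O(t^{2d+2}).$$

Take $t=c_*m^{-1/(2d+2)}$ with $c_*$ small. The laws of $m$ rows are then at total variation distance at most $1/2$. Le Cam's two-point bound [18, Ch. 2] gives $\mathcal R_m\ge t/8$. ∎

For larger radii, consistency alone still has an exact threshold. Define the $\ell_\infty$ pseudo-solution $x^\infty_m$ as the $x$-part of any solution of the linear program

$$\min_{x\in\mathbb R^n,\ c\in\mathbb R}\ \max_{i\le m}|b_i-a_i^\top x-c| .$$

Its computation does not use the radii.

**Theorem 5.** *Let the $z_i$ in (1) be i.i.d. and bounded, and put $\sigma^2=\lambda_{\min}(\operatorname{Cov}z_1)$. Then:*

1. *If $\sigma>\rho$, then $x_m^\infty\to x_0$ almost surely. This applies, in particular, when $\lim_m\sigma_c>\sqrt2\rho$.*
2. *For every $r$ and $r_0$, there are two models with $\sigma=\rho$ and $\lim_m\sigma_c=\sqrt2\rho$ that have the same law of the data and opposite nonzero coefficient vectors.*

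*Proof.* **1.** The vector $x^\infty_m$ minimizes the convex function

$$\Gamma_m(x)=\max_i(b_i-a_i^\top x)-\min_i(b_i-a_i^\top x).$$

For a bounded random variable $Y$, let $\operatorname{ran}Y$ be its essential supremum minus its essential infimum. Almost surely, $\Gamma_m(x)\to\Gamma(x)=\operatorname{ran}(b-a^\top x)$ for all rational $x$. By convexity, the convergence is locally uniform.

Ranges of independent variables add, so

$$\Gamma(x)=\operatorname{ran}\big(z^\top(x_0-x)\big)+\operatorname{ran}(\eta-\xi^\top x).$$

A range is at least twice the standard deviation, so the first term is at least $2\sigma\|x-x_0\|$. The second term is $2\rho$-Lipschitz in $x$. Therefore

$$\Gamma(x)-\Gamma(x_0)\ge2(\sigma-\rho)\|x-x_0\| .$$

On any fixed sphere about $x_0$, the function $\Gamma_m$ eventually exceeds $\Gamma_m(x_0)$. By convexity, all its minimizers then lie inside that sphere. This proves convergence.

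The last assertion follows from $\lim_m\sigma_c^2=\lambda_{\min}(\operatorname{Cov}z+\operatorname{Cov}\xi)\le\sigma^2+\rho^2$.

**2.** Let $s_1,s_2$ be fair random signs. Let $z^\perp$ be uniform on $\{\pm\sqrt2\rho\}^{n-1}$ in an orthonormal basis of $r^\perp$. Take these independent, and put

$$a=(s_1+s_2)r+z^\perp,\qquad b=(s_1-s_2)r_0,\qquad x_*=r_0r/\rho^2 .$$

These data satisfy (1) with $x_0=x_*$, $z=s_1r+z^\perp$ and $(\xi,\eta)=s_2(r,-r_0)$. They also satisfy (1) with $x_0=-x_*$, $z=s_2r+z^\perp$ and $(\xi,\eta)=s_1(r,r_0)$. In both models $\sigma=\rho$ and $\operatorname{Cov}a=2\rho^2I$. ∎

Let $A_c^\circ$ be $A_c$ with its columns centred. The inequality $\sigma_c>\sqrt2\rho$ can be written as

$$\sigma_{\min}(A_c^\circ)>\sqrt2\,\sigma_{\max}(A_r).$$

The spectral ratio used in [1] thus governs consistency, and its critical limiting value is $\sqrt2$.

## 5 Numerical example

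Let $n=1$ and $x_0=0.02$, and let $z$ be uniform on $[-1,1]$. A single disturbance affects both instruments: $(\xi,\eta)=\pm(0.01,-1)$ with equal probabilities. The declared radii $r=0.012$ and $r_0=1.1$ are conservative. All values below are limits as $m\to\infty$.

The least squares solution is

$$\frac{0.02/3-0.01}{1/3+10^{-4}}\approx-0.010,$$

which has the wrong sign. The joined set of solutions is

$$\mathbf X=\{x:\ |x-0.02|+|1+0.01x|\le0.012|x|+1.1\}\approx[-0.082,\ 0.120],$$

which leaves the sign undetermined.

Here $M_c=1.01$ and $\sigma_c^2\approx0.3334$. Condition (3) holds, because $24\rho M_c\approx0.291$. We also have $T\approx18.2$. For $u=1$,

$$L(\zeta)=\frac{\sinh\zeta}\zeta\cosh\frac\zeta{100},\qquad \frac{\mathbb E\,be^{\zeta a}}{L(\zeta)}=0.02\Big(\coth\zeta-\frac1\zeta\Big)-\tanh\frac\zeta{100}.$$

The circle of radius $\tau=20$ encloses the twelve zeros $\pm\pi\mathrm ik$, $1\le k\le6$. It encloses no pole of the last term. Formula (2) gives $p=12$ and $q=0.24$, and the equation $px=q$ returns $x_0$ exactly.

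The $\ell_\infty$ pseudo-solution minimizes $|x-0.02|+|1+0.01x|$ and also equals $x_0$.

## 6 Conclusion

Interval bounds need not be tight to give consistency and significance. When the error rows are i.i.d. and independent of the true rows, sufficiently small bounds replace the usual assumptions of normality, symmetry, or independence between the errors in different variables. Two scales appear. The rate $m^{-1/2}$ persists up to radii of order $\sigma^2/M$, and consistency persists for all radii below $\sigma$.

Several limitations remain. The number of experiments required in (4) is exponential in $\kappa\ge n$, and the constants have not been optimized. In the intermediate range the minimax exponent is determined only up to absolute factors, and the estimator used there is not claimed to be computationally efficient. For $\sigma/24<\rho<\sigma$, consistency is proved without an upper bound on the rate.
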